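\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.8in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\ppn{\vskip 6pt \noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Fs}{\mathcal{F}}

\begin{document}
\title{Local-likelihood transformation density estimation on the whole positive half-line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The density of a positive random variable is hardest to estimate close to 0 and in the right tail. Geenens and Wang addressed both regions by transforming the data to the real line and fitting the log-density there by local likelihood. Their limit theorem, however, concerns a fixed interior point and a deterministic bandwidth. In this paper, the distribution of the estimator is approximated with a finite-sample error bound whose constant does not depend on the point of estimation. The result covers every polynomial degree, deterministic and Nearest-Neighbour bandwidths, and points arbitrarily far beyond the data. The approximating law is a normal law censored at an explicit level. For the log-transformation and regularly varying densities, this gives necessary and sufficient conditions on the point for consistency and for asymptotic normality, and corrects the usual Nearest-Neighbour variance formula at both ends of the support. Confidence intervals with uniformly valid coverage follow. Finally, the minimax rate over a smoothness class with power-law ends is found at every $x>0$, and the estimator is shown to attain it.
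\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_n$ be independent observations from a density $f_X$ on $\R^+=(0,\infty)$. The conventional kernel estimator has two weaknesses in this setting: it loses mass across the boundary, and it breaks up into isolated peaks in the tail. Remedies include Gamma kernels (Chen, 2000; see Ouimet, 2026, for their minimax properties), Mellin convolution (Geenens, 2021), local polynomial fitting (Cattaneo et al., 2020) and transformation of the data (Geenens, 2014; B\'eranger et al., 2019).

\ppn Geenens and Wang (2016) map the sample to $\R$ by a transformation $T$, apply the local log-polynomial estimator of degree $p$ (Loader, 1996; Hjort and Jones, 1996), and transform back. Their main result is that, for $p\in\{1,2\}$, a fixed $x>0$ and a suitable deterministic bandwidth $h\to0$,
\begin{equation}\label{eqn:GW}
\sqrt{nh}\,\bigl(\tilde f_X(x)-f_X(x)-h^{2p}B_p(x)\bigr)\overset{\mathcal L}{\longrightarrow}\mathcal N\bigl(0,V_pT'(x)f_X(x)\bigr),
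\end{equation}
with explicit $B_p$ and $V_p$. Because $T'$ is unbounded near 0, they recommend the distance to the $k$th nearest observation as bandwidth, and obtain the variance $2V_pf_X^2(x)/k$ by a conditioning argument. The rate of convergence near the boundary is left open in general.

\ppn A statement at a fixed $x$ does not describe the two regions for which the estimator was designed. The obstacle is that a Nearest-Neighbour window does not shrink there. Its length is unbounded in $x$, and the transformed density changes across it by an unbounded factor. Other work on local likelihood does not cover this situation either. Park et al.\ (2002) let $h\to0$, and Eguchi and Copas (1998) study large bandwidths close to a global parametric model. Str\"ahl et al.\ (2020) let the point move, but only towards a limit at which the density is positive. The finite-sample expansions of Dovgal (2016) require a small relative oscillation of the density on the window, and the Nearest-Neighbour analysis of Gao et al.\ (2016) keeps $k$ fixed.

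\ppn Here, (\ref{eqn:GW}) is replaced by an approximation valid over the whole of $\R^+$, for every degree and both types of bandwidth. Theorem \ref{thm:main} bounds the error in
\begin{equation}\label{eqn:informal}
\log\frac{\tilde f_X(x)}{f_X(x)}\ \overset{\mathcal L}{\approx}\ \min\{b(x)+\sigma(x)Z,\ \Lambda(x)\},\qquad Z\sim\mathcal N(0,1),
\end{equation}
where $b$, $\sigma$ and $\Lambda$ are explicit. The ceiling $\Lambda$ is asymptotically irrelevant at a fixed point, and (\ref{eqn:GW}) is recovered. It cannot be left out of a uniform statement: the log-quadratic estimator based on $T=\log$ is not uniformly asymptotically normal. To our knowledge, neither this uniform law nor the exact range of normality that it implies was known. The results are for independent observations and compactly supported kernels. Subsection \ref{subsec:log} shows that the uniform rates fail for the Gaussian kernel.

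\ppn Several ingredients have precedents. Localising an exponential-family fit by concavity is standard (e.g., Barron and Sheu, 1991), as is conditioning on the Nearest-Neighbour distance (Mack and Rosenblatt, 1979). The limiting case $\min\{Z,0\}$ is the classical law for a parameter on the boundary (Chernoff, 1954). Such a boundary occurs where the truncated normal family meets the exponential one (del Castillo, 1994), and the underlying mechanism, in which a tiny distant mass alters only the highest moment, is known from maximum entropy problems (Junk, 2000). For $p=1$ and $T=\log$, the estimator extrapolates in the manner of Hill (1975) and Weissman (1978), and the tail exponent in Section \ref{sec:rates} is the one found for tail indices by Hall and Welsh (1984).

\ppn Section \ref{sec:est} sets out the framework. Section \ref{sec:asympt} states the main theorem and proves it for a deterministic bandwidth, and Section \ref{sec:NN} treats the Nearest-Neighbour case. Section \ref{sec:transf} specialises the result to two transformations. Section \ref{sec:rates} derives optimal rates, and Section \ref{sec:ccl} lists some open questions.

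\section{Local-likelihood transformation estimators}\label{sec:est}

\subsection{Estimator}

Let $T$ be a smooth bijection from $\R^+$ onto $\R$ with $T'>0$. Write $Y_i=T(X_i)$ and $y=T(x)$, let $f$ be the density of $Y_i$, and put $g=\log f$. Let $\Ps$ be the space of polynomials of degree at most $p$, where $p\ge1$. The kernel is the probability density
\[K(z)=(1-z^2)^\gamma K_0(z)\,1_{\{|z|<1\}},\]
with $\gamma\ge0$ and $K_0$ even, positive and Lipschitz on $[-1,1]$. This includes the uniform, triangular, Epanechnikov and tricube kernels. The estimator is $\tilde f_X(x)=T'(x)\exp\tilde Q(y)$, where
\begin{equation}\label{eqn:LL}
\tilde Q=\arg\max_{Q\in\Ps}\Bigl\{\sum_{i=1}^nK\Bigl(\frac{Y_i-y}{h}\Bigr)Q(Y_i)-n\int K\Bigl(\frac{t-y}{h}\Bigr)e^{Q(t)}\,dt\Bigr\}.
\end{equation}
If there is no maximiser, $\tilde Q$ is arbitrary. Since $f_X$ may tend to 0 or to $\infty$, the error is measured by
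\[\Es=\log\{\tilde f_X(x)/f_X(x)\}=\tilde Q(y)-g(y).\]

\ppn Put $I=[y-h,y+h]$, $\alpha=\int_If$ and $k=n\alpha$. Two cases are considered, and in both the smoothing parameter may depend on $x$.
\begin{itemize}
\item[(D)] The bandwidth $h$ is deterministic. Set $I^*=I$.
\item[(NN)] An integer $k$ is given, and (\ref{eqn:LL}) is computed with the distance $\hat h$ from $y$ to the $k$th nearest $Y_i$. Then $h$ denotes the deterministic half-width for which $\alpha=k/n$, and $I^*$ is the interval centred at $y$ with probability $2\alpha$.
\end{itemize}

\subsection{Regular windows}

Let $A\ge1$. A compact interval $J$ is called \emph{$A$-regular} if $f$ is positive and continuous on $J$ and, possibly after a reflection of the line, there is a continuous, concave and nonincreasing function $G$ on $J$ such that
\begin{equation}\label{eqn:reg}
A^{-1}\{G(t)-G(t')\}-A\ \le\ g(t)-g(t')\ \le\ A\{G(t)-G(t')\}+A\qquad(t\le t'\text{ in }J).
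\end{equation}
The left end in this orientation is the \emph{inner end} $t_J$, and we write $\Theta_J(t)=1+|g(t)-g(t_J)|$. Subintervals inherit regularity and orientation.

\ppn This condition restricts neither the length of $J$ nor the range of $f$ on it. It holds with constant $G$ if $g$ oscillates by at most $A$. If $f$ is positive and log-concave, \emph{every} compact interval of probability at most $1/2$ is 1-regular. Indeed, if $g$ were more than 1 below $\max_Jg$ at both ends, comparison with its chords would give $\int_Jf\ge1-e^{-1}$. Hence one end $t_J$ has $g(t_J)\ge\max_Jg-1$, and $G=\min\{g,g(t_J)\}$ satisfies (\ref{eqn:reg}). For $T=\log$, this covers the Gamma, Weibull, log-normal and generalised $F$ families. Further examples appear in Section \ref{sec:transf}.

\subsection{Bias, variance and ceiling}

Let $\psi$ be the unique function of the form $K((t-y)/h)Q(t)$, $Q\in\Ps$, such that $\int q\psi f=q(y)$ for all $q\in\Ps$. Put $\Vs=\int\psi^2f$ and
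\begin{equation}\label{eqn:bsl}
b=\int g\psi f-g(y),\qquad \sigma^2=\frac{\Vs-1}{n},\qquad \Lambda=\inf_{t\in I\setminus\{t_I\}}\Bigl(\frac{h}{|t-t_I|}\Bigr)^p\Theta_I(t).
\end{equation}
Thus $b$ is the error at $y$ of the weighted least-squares polynomial fit to $g$. Two more quantities describe the window:
\[\rho=\frac{2h\max_If}{\alpha},\qquad \varepsilon=\min_{P\in\Ps}\ \max_{t\in I^*}\frac{|g(t)-P(t)|}{\Theta_{I^*}(t)}.\]
The first is the ratio of the largest to the average density on $I$. The second measures the misfit of the local model, and is at most the error of best uniform approximation on $I^*$.

\section{Asymptotic properties}\label{sec:asympt}

\subsection{A uniform limit law}

For random variables with distribution functions $F_1$ and $F_2$, the L\'evy distance $d_L$ is the infimum of the $a>0$ such that $F_1(z-a)-a\le F_2(z)\le F_1(z+a)+a$ for all $z$. It is at most 1, and it metrises convergence in law. It is unchanged by a common shift, and it does not increase when both variables are censored at the same level.

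\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $p$, $K$ and $A$, with the following property. In both cases (D) and (NN), for all $n$, $f_X$, $T$ and $x>0$ such that $0<\alpha\le1/4$ and $I^*$ is $A$-regular,
\begin{equation}\label{eqn:main}
d_L\Bigl(\frac{\Es-b}{\sigma},\ \min\Bigl\{Z,\frac{\Lambda-b}{\sigma}\Bigr\}\Bigr)\le C\bigl(k^{-1/(8p)}+k^{1/2}\varepsilon^{1+1/p}\bigr).
\end{equation}
Moreover, if $\varepsilon\le1/C$, then
\begin{equation}\label{eqn:orders}
C^{-1}\rho^p\le k^{1/2}\sigma\le C\rho^p,\qquad |b|\le C\rho^p\varepsilon,\qquad \Lambda\ge\rho/C.
\end{equation}
\end{theorem}

\noindent No lower bound on $f(y)$ and no upper bound on $h$ is required. The window only has to contain many observations and to suit the local model.

\ppn To recover (\ref{eqn:GW}), let $m$ be the even one of $p+1$ and $p+2$. Fix $x$, let $f_X$ be positive and $m$ times continuously differentiable near $x$, and let $nh\to\infty$ with $nh^{2m+1}=O(1)$. Then $\varepsilon=O(h^{p+1})$, and the bound (\ref{eqn:main}) tends to 0 because $(p+1)^2/p>m$. Also $(\Lambda-b)/\sigma\to\infty$. Let $K_p$ be the equivalent kernel of degree $p$, and $V_p=\int K_p^2$. The usual expansions for local polynomial regression with design density $f$ (Fan and Gijbels, 1996, Theorem 3.1) give
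\[\sigma^2\sim\frac{V_p}{nhf(y)},\qquad b=\frac{h^m}{m!}\bigl\{g^{(m)}+1_{\{p\text{ even}\}}\,mg'g^{(m-1)}\bigr\}(y)\int z^mK_p(z)\,dz+o(h^m).\]
The delta method now yields (\ref{eqn:GW}) and its analogue for every $p$.\footnote{For $p=2$, one has $f(g''''+4g'g''')=f''''-3f''^2/f+2f'^4/f^3$ and $\int z^4K_2=-(\mu_2\mu_6-\mu_4^2)/(\mu_4-\mu_2^2)$, where $\mu_j=\int z^jK$. The minus sign is missing from (3.10)--(3.11) of Geenens and Wang (2016).}

\ppn In the proof, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $(p,K,A)$. As $d_L\le1$, we may assume for (\ref{eqn:main}) that $k$ is large and $\varepsilon$ is small. For $q\in\Ps$, $\|q\|$ denotes the sum of the absolute values of its coefficients, and $[q]$ its coefficient of degree $p$.

\subsection{Standardisation of the window}\label{subsec:stand}

All quantities in the theorem are invariant under affine changes of the transformed variable. Place the origin at $t_I$, and take as unit of length the largest $s\le2h$ over which $G$ drops by at most 1. Then $I=[0,R]$ with $R\ge1$, $y=h=R/2$, and $G(0)-G(1)\le1$, with equality if $R>1$. By concavity, $G(0)-G(v)\ge v-1$ on $I$. Put $\Psi=g(0)-g$ and $\Theta=1+|\Psi|$. By (\ref{eqn:reg}), on $I$,
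\begin{equation}\label{eqn:Psi}
|\Psi(v)|\le C\quad\text{if }v\le1,\qquad \Psi(v)\ge cv-C\quad\text{for all }v.
\end{equation}
Hence $\alpha\asymp f(0)$, $N:=nf(0)\asymp k$ and $\rho\asymp R$. Also $\Theta(v)\ge cv$, so that $\Lambda\ge cR$.

\ppn Write $I^*=[-d^*,R+d^*]$. Since $f\ge e^{-A}f(0)$ on $[-d^*,0]$, we have $d^*\le C$. Concavity gives $G(v)-G(0)\le|v|$ for $v<0$, and $\Psi(v)\ge\Psi(R)-A$ for $v>R$. So (\ref{eqn:Psi}) holds on all of $I^*$, and $\Theta_{I^*}\le C\Theta$.

\ppn Let $P$ attain the minimum defining $\varepsilon$, and put $r=g-P$ and $U=g(0)-P=\Psi+r$. For small $\varepsilon$, $|r|\le C\varepsilon\Theta\le\Theta/2$. The polynomial $U$ is therefore bounded on $[0,1]$, and on $I^*$,
\begin{equation}\label{eqn:U}
\|U\|\le C,\qquad U\ge\Psi-|r|\ge\Theta/2-C\ge cv-C,\qquad |r|\le C\varepsilon\Theta\le C\varepsilon(1+|v|)^p.
\end{equation}
We shall also need
\begin{equation}\label{eqn:ry}
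|r(y)|\le C\varepsilon\Lambda.
\end{equation}
To see this, take $v\in(0,R]$. On $[0,v]$ we have $-A\le\Psi\le\Psi(v)+A$, so $|U|\le C\Theta(v)$ there. The coefficients of $z\mapsto U(vz)$ are thus $O(\Theta(v))$. As $y/v\ge1/2$, it follows that $\Theta(y)\le2|U(y)|+C\le C(y/v)^p\Theta(v)$. Taking the infimum over $v$ proves (\ref{eqn:ry}).

\ppn The kernel weight is proportional to
\begin{equation}\label{eqn:w}
w(v)=\{v(1-v/R)\}^\gamma K_0(2v/R-1)\,1_{\{0<v<R\}}.
\end{equation}
Define $d\mu=we^{-\Psi}dv$ and $d\nu=we^{-U}dv=e^{-r}d\mu$. The measures $\mu$, $\nu$ and $w\,d\mu$ have densities which are at least $c$ on $[1/4,1/2]$ and at most $Ce^{-cv}$ everywhere. Their Gram matrices in the basis $1,v,\ldots,v^p$ therefore have eigenvalues in $[c,C]$, \emph{whatever the value of $R$}. By (\ref{eqn:U}),
\begin{equation}\label{eqn:munu}
\int(1+|v|)^{2p}|1-e^{-r}|\,d\mu\le C\varepsilon,\qquad \int(1+|v|)^{2p}|1-e^{-r}-r|\,d\mu\le C\varepsilon^2.
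\end{equation}

\ppn Let $\chi\in\Ps$ satisfy $\int q\chi\,d\mu=q(y)$ for all $q\in\Ps$. Its coefficient vector is the inverse Gram matrix applied to $(1,y,\ldots,y^p)$, so $\|\chi\|\asymp R^p$. Since $\psi=w\chi/f(0)$,
\begin{equation}\label{eqn:moments}
\Vs=\frac1{f(0)}\int\chi^2w\,d\mu\asymp\frac{R^{2p}}{\alpha},\qquad \int|\psi|^3f\le\frac{CR^{3p}}{\alpha^2},\qquad b=\int\chi r\,d\mu-r(y).
\end{equation}
Cauchy--Schwarz and $\int\psi f=1$ give $\Vs\ge1/\alpha\ge4$, so $n\sigma^2\asymp\Vs$. This proves (\ref{eqn:orders}).

\subsection{The local likelihood equations on a long window}

The likelihood equations cannot simply be linearised, because a polynomial with small coefficients may be very large at the far end of $[0,R]$. The next lemma, which is deterministic, shows that the only first-order effect is a ceiling on the leading coefficient. Put $\varrho(z)=e^z-1-z\ge0$.

\begin{lemma}\label{lem:key}
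Let $B,R\ge1$, $y=R/2$ and $\delta>0$. Let $U,\xi\in\Ps$ and $\vartheta:(0,R]\to\R$ satisfy $\|U\|\le B$, $\|\xi\|\le\delta$ and, on $(0,R]$,
\[U(v)\ge v/B-B,\qquad \vartheta(v)\ge v/B,\qquad |\vartheta(v)-U(v)|\le B(1+\delta v^{p-1}).\]
Put $d\nu=we^{-U}dv$, with $w$ as in (\ref{eqn:w}), and $\kappa=\inf_{0<v\le R}\vartheta(v)/v^p$. If $\delta\le\delta_0$, then $q\mapsto\int\{\xi q-\varrho(q)\}\,d\nu$ has a unique maximiser $\Delta$ in $\Ps$, and
\[\bigl|\Delta(y)-\min\{\xi(y),\kappa y^p\}\bigr|\le CR^p\delta^{1+1/p}.\]
Here $\delta_0$ and $C$ depend only on $(p,K,B)$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $(p,K,B)$. As above, $\int q^2d\nu\asymp\|q\|^2$.

\ppn\emph{Step 1: localisation.} For $\|q\|\le1$, integration over $[1/4,1/2]$ alone gives $\int\varrho(q)\,d\nu\ge c\|q\|^2$, while $|\int\xi q\,d\nu|\le C\delta\|q\|$. The criterion is strictly concave, vanishes at 0, and is negative on the sphere $\|q\|=C_1\delta$ for a suitable $C_1\ge2^p$. So $\Delta$ exists, is unique and has $\|\Delta\|\le C_1\delta$. The first-order conditions are
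\begin{equation}\label{eqn:score}
\int q(\xi-\Delta)\,d\nu=\int q\varrho(\Delta)\,d\nu\qquad(q\in\Ps).
\end{equation}

\ppn\emph{Step 2: the near part of the window.} For $p\ge2$, define $M$ by $C_1\delta M^{p-1}=1/(2B)$. For $p=1$, put $M=\infty$. Take $\delta_0$ so small that $M\ge3$ and $C_1\delta\le1/(2B)$. Then
\begin{equation}\label{eqn:near}
|\Delta(v)|\le\frac{1+v}{2B}\quad\text{and}\quad\frac{\vartheta(v)}{v^p}\ge2C_1\delta\qquad\text{for }0<v\le\min\{M,R\}.
\end{equation}
Using $\varrho(z)\le z^2e^{|z|}$ on this range, (\ref{eqn:score}) gives
\begin{equation}\label{eqn:omega}
\int v^j(\xi-\Delta)\,d\nu=\omega_j+O(\delta^2),\qquad \omega_j=\int_{v>M}v^j\varrho(\Delta)\,d\nu\ge0\qquad(0\le j\le p).
\end{equation}
If $R\le M$, all the $\omega_j$ vanish and $\|\xi-\Delta\|\le C\delta^2$. Moreover $\xi(y)\le\delta R^p\le\kappa y^p$ by (\ref{eqn:near}), and the lemma follows.

\ppn Suppose from now on that $R>M$, so that $p\ge2$, and put $\eta=\delta M^{-1}\log M$. Then $\delta^2\le C\eta$ and $\eta\le C\delta^{1+1/p}$. For $v\ge1$ and $q\in\Ps$,
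\begin{equation}\label{eqn:lead}
q(v)=v^p\{[q]+O(\|q\|/v)\}.
\end{equation}
Since $y>M/2$, it suffices to show that $[\Delta]=\min\{[\xi],\kappa\}+O(\eta)$.

\ppn By (\ref{eqn:omega}), $\omega_p\le C\delta$, and so $\omega_j\le\omega_p/M\le C\eta$ for $j<p$. Let $\pi\in\Ps$ satisfy $\int q\pi\,d\nu=[q]$ for all $q\in\Ps$. Then $\|\pi\|\le C$ and $[\pi]=\int\pi^2d\nu>0$. Combining the equations (\ref{eqn:omega}) with the coefficients of $\pi$ gives
\begin{equation}\label{eqn:a}
[\Delta]=[\xi]-[\pi]\omega_p+O(\eta).
\end{equation}

\ppn\emph{Step 3: $[\Delta]\le\kappa+C\eta$.} Put $H=\Delta-U$, so that $\|H\|\le C$. Taking $q=1$ in (\ref{eqn:score}) gives $\int we^Hdv\le C$. Fix $v\in[M,R]$. For $z\in[v-v^{-p},v-v^{-p}/2]$ we have $H(z)\ge H(v)-C$, because $|H'|\le Cv^{p-1}$ on $[0,v]$. We also have $w(z)\ge cv^{-(p+1)\gamma}$, because $z\ge1$ and $1-z/R\ge1-z/v$. Integrating over these $z$ shows that $H(v)\le C\log v$. By (\ref{eqn:lead}),
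\[[\Delta]\le\frac{\vartheta(v)}{v^p}+\frac{C\log v}{v^p}+\frac{C\delta}{v}\le\frac{\vartheta(v)}{v^p}+C\eta,\]
since $v^{-p}\log v$ decreases on $[M,\infty)$ and $M^{1-p}\asymp\delta$. For $v<M$, the inequality $[\Delta]\le\vartheta(v)/v^p$ follows from (\ref{eqn:near}).

\ppn\emph{Step 4: for a large constant $C_2$, $[\Delta]\le\kappa-C_2\eta$ implies $\omega_p\le C\eta$.} Under this hypothesis, (\ref{eqn:lead}) gives, for $v\in[M,R]$,
\[H(v)\le\vartheta(v)-U(v)-C_2\eta v^p+C\delta v^{p-1}\le B-(C_2-C)\eta v^p.\]
On this range, $\eta v^p\ge\delta M^{p-1}\log v=(2BC_1)^{-1}\log v$. So $C_2$ can be chosen to make $v^pw(v)e^{H(v)}\le Cv^{-p-1}$. Since $\varrho(z)\le e^z+|z|$, we obtain $\omega_p\le CM^{-p}+C\delta e^{-cM}\le C\eta$.

\ppn Step 3 and (\ref{eqn:a}) give $[\Delta]\le\min\{[\xi],\kappa\}+C\eta$. Step 4 and (\ref{eqn:a}) show that either $[\Delta]>\kappa-C_2\eta$ or $[\Delta]\ge[\xi]-C\eta$. This completes the proof.
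\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: deterministic bandwidth}\label{subsec:det}

Let $\ell(q)=N^{-1}\sum_iw(Y_i)q(Y_i)-\int q\,d\mu$ and $\theta=k^{-1/2+1/(8p)}$. Each $\ell(v^j)$, $j\le p$, has mean 0 and variance $O(1/k)$. By Chebyshev's inequality, outside an event of probability $O(k^{-1/(4p)})$,
\begin{equation}\label{eqn:event}
|\ell(q)|\le C\theta\|q\|\qquad(q\in\Ps).
\end{equation}
Assume (\ref{eqn:event}), and define $\xi\in\Ps$ by
\[\int q\xi\,d\nu=\ell(q)+\int q(1-e^{-r})\,d\mu\qquad(q\in\Ps).\]
By (\ref{eqn:munu}), $\|\xi\|\le\delta:=C(\theta+\varepsilon)$. Up to a positive factor and an additive constant, the criterion (\ref{eqn:LL}) at $Q=P+q$ equals $\int\{\xi q-\varrho(q)\}\,d\nu$. By (\ref{eqn:U}), Lemma \ref{lem:key} applies with $\vartheta=\Theta+r$. As $\Es=\Delta(y)-r(y)$,
\[\Es=\min\{\xi(y)-r(y),\ \kappa y^p-r(y)\}+O(R^p\delta^{1+1/p}).\]
Put $S=\ell(\chi)=n^{-1}\sum_i\psi(Y_i)-1$. By (\ref{eqn:munu}) and (\ref{eqn:moments}),
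\[\xi(y)=\int\chi\xi\,d\mu=\int\chi\xi\,d\nu+O(R^p\delta^2)=S+b+r(y)+O(R^p\delta^2).\]
Since $\vartheta=\Theta\{1+O(\varepsilon)\}$, (\ref{eqn:ry}) gives $\kappa y^p-r(y)=\Lambda\{1+O(\varepsilon)\}$. Multiplying $\Lambda>0$ by $1+O(\varepsilon)$ changes $\min\{z,\Lambda\}$ by $O(\varepsilon|z|)$, and $|S+b|\le CR^p\delta$. Therefore
\begin{equation}\label{eqn:rep}
\Es=\min\{S+b,\Lambda\}+O(R^p\delta^{1+1/p}).
\end{equation}
After division by $\sigma$, the remainder is $O(k^{-1/(4p)}+k^{1/2}\varepsilon^{1+1/p})$. Finally, $S$ has mean 0 and variance $\sigma^2$, so (\ref{eqn:moments}) and the Berry--Esseen theorem give $d_L(S/\sigma,Z)\le Ck^{-1/2}$. This proves (\ref{eqn:main}) in case (D). \qed

\section{Nearest-Neighbour bandwidth}\label{sec:NN}

\subsection{Proof of Theorem \ref{thm:main}: random bandwidth}

Keep the standardisation of Subsection \ref{subsec:stand}, which is based on the deterministic window. Write the random window as $I'=[-d,R+d]$. In this section, primes mark quantities computed for $I'$. Put $\alpha'=\int_{I'}f$ and $\zeta=1-\alpha'/\alpha$. The variable $\alpha'$ is the $k$th of $n$ uniform order statistics. Given $\hat h$, the $k-1$ observations interior to $I'$, taken in random order, are independent with density $f/\alpha'$ on $I'$. All the other observations have weight zero.

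\ppn\emph{Step 1: the size of the window.} We have $\PP(\zeta\ge z)=\PP\{\mathrm{Bin}(n,\alpha(1-z))\ge k\}$. For $|z|\le\theta$, the Berry--Esseen theorem gives
\begin{equation}\label{eqn:zeta}
\PP(\zeta\ge z)=1-\Phi(z/\sigma_2)+O(\theta),\qquad\sigma_2^2=(1-\alpha)/k,
\end{equation}
where $\Phi$ is the standard normal distribution function. As $1-\Phi(\theta/\sigma_2)=O(\theta)$, monotonicity extends this to all $z$, and $\PP(|\zeta|>\theta)=O(\theta)$. Suppose henceforth that $|\zeta|\le\theta$. Then $I'\subset I^*$. By (\ref{eqn:Psi}), $|\alpha'-\alpha|\ge cf(0)\min\{|d|,1\}$, and so $|d|\le C\theta$.

\ppn\emph{Step 2: stability of the weights.} The dilation $\lambda(v)=v+d(2v/R-1)$ maps $I$ onto $I'$ and fixes $y$. The new kernel weight is proportional to
\[w'(v)=w(\lambda^{-1}(v))=\Bigl(\frac R{R+2d}\Bigr)^{2\gamma}(v+d)_+^\gamma\Bigl(1-\frac{v-d}R\Bigr)_+^\gamma K_0\Bigl(\frac{2v-R}{R+2d}\Bigr).\]
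Here $z_+^0=1_{\{z>0\}}$, and $K_0$ is extended by constants. On $I^*$, the first and last factors differ by $O(|d|)$ from their values at $d=0$. The middle two are translates of monotone functions. For a monotone $\varphi$ and $|d|\le1$, the integral $\int_j^{j+1}|\varphi(v+d)-\varphi(v)|\,dv$ is at most $|d|$ times the oscillation of $\varphi$ on $[j-1,j+2]$. Summing over $j$ and using (\ref{eqn:Psi}),
\begin{equation}\label{eqn:stab}
\int_{I^*}(1+|v|)^{2p}\,|w'^{\,l}-w^l|\,e^{-\Psi}dv\le C|d|\qquad(l=1,2).
\end{equation}
The Gram matrices thus change by $O(\theta)$, and $\|\chi'-\chi\|\le CR^p\theta$. With (\ref{eqn:U}) and (\ref{eqn:moments}), this gives
\[b'=b+O(R^p\varepsilon\theta),\qquad\Vs'=\Vs\{1+O(\theta)\}.\]

\ppn\emph{Step 3: the representation.} Given $\hat h$, each $\ell'(v^j)$ has mean $\{(k-1)/(n\alpha')-1\}\int v^jd\mu'=O(\theta)$ and variance $O(1/k)$. So $\ell'$ satisfies (\ref{eqn:event}) outside an event of conditional probability $O(k^{-1/(4p)})$. The bounds (\ref{eqn:munu}) hold for $\mu'$ as well. Enlarge the constant in $\delta$ so that $|d|\le\delta$ and $\|\xi'\circ\lambda\|\le\delta$. Under the substitution $\lambda$, the measure $\nu'$ becomes a constant multiple of $we^{-U\circ\lambda}dv$ on $[0,R]$, and
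\[|U(\lambda(v))-U(v)|\le C|d|(1+v)^{p-1}.\]
Hence Lemma \ref{lem:key} applies to $U\circ\lambda$ and $\xi'\circ\lambda$ with the \emph{same} function $\vartheta=\Theta+r$. The argument leading to (\ref{eqn:rep}), followed by the bound on $b'-b$, gives
\[\Es=\min\{S'+b,\Lambda\}+O(R^p\delta^{1+1/p}),\qquad S'=\frac1n\sum_i\psi'(Y_i)-1.\]

\ppn\emph{Step 4: normal approximation.} Summing over the $k-1$ interior observations, put $S_1=n^{-1}\sum\{\psi'(Y_i)-1/\alpha'\}$. Then
\[S'=S_1+\frac{k-1}{n\alpha'}-1=S_1+\zeta+O(\theta^2),\]
and $\theta^2/\sigma\le Ck^{-1/4}$. Given $\hat h$, $S_1$ is a sum of independent centred terms with total variance
\[\frac{k-1}{n^2}\Bigl(\frac{\Vs'}{\alpha'}-\frac1{\alpha'^2}\Bigr)=\sigma_1^2+O(\theta\sigma^2),\qquad\sigma_1^2=\frac{\Vs-1/\alpha}{n}\ge0.\]
Their third absolute moments sum to $O(\sigma^3k^{-1/2})$.

\ppn As $\sigma_1$ may vanish, we use smooth test functions. Let $a=k^{-1/8}$, and let $\varphi$ decrease from 1 to 0 over an arbitrary interval of length $a$, with $|\varphi^{(j)}|\le Ca^{-j}$ for $j\le3$. Take $Z$ independent of the sample. Lindeberg's replacement argument, and a second-order expansion for the change of variance, give
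\[\E\Bigl\{\varphi\Bigl(\frac{S_1+\zeta}\sigma\Bigr)\Bigm|\hat h\Bigr\}=\E\Bigl\{\varphi\Bigl(\frac{\sigma_1Z+\zeta}\sigma\Bigr)\Bigm|\hat h\Bigr\}+O(a^{-3}k^{-1/2}+a^{-2}\theta).\]
The error is $O(a)$, since $\theta\le k^{-3/8}$. The main term is a monotone function of $\zeta$ with values in $[0,1]$. By (\ref{eqn:zeta}) and $\sigma_1^2+\sigma_2^2=\sigma^2$, its expectation is $\E\varphi(Z)+O(\theta)$. Thus $d_L(S'/\sigma,Z)\le Ck^{-1/8}$, however $S'$ is defined on $\{|\zeta|>\theta\}$. With Step 3, this proves (\ref{eqn:main}) in case (NN). \qed

\subsection{Confidence intervals}

Censoring at a positive level can only reduce the absolute error, so a confidence interval does not require an estimate of $\Lambda$. Let $\hat\psi$ be the kernel weight used in (\ref{eqn:LL}), multiplied by the element of $\Ps$ for which $n^{-1}\sum_iq(Y_i)\hat\psi(Y_i)=q(y)$ for all $q\in\Ps$. Put $\hat\sigma^2=n^{-2}\sum_i\hat\psi(Y_i)^2-n^{-1}$.

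\begin{corollary}\label{cor:CI}
Suppose that the hypotheses of Theorem \ref{thm:main} hold with one $A$ on a set $\mathcal X\subseteq\R^+$, and that $k\to\infty$ and $k^{1/2}\varepsilon\to0$ uniformly on $\mathcal X$. Then, for every $z>0$,
\[\liminf_{n\to\infty}\ \inf_{x\in\mathcal X}\PP\bigl\{\tilde f_X(x)e^{-z\hat\sigma}\le f_X(x)\le\tilde f_X(x)e^{z\hat\sigma}\bigr\}\ge2\Phi(z)-1.\]
\end{corollary}

\begin{proof}
Take $d=0$ in case (D). For $l=1,2$ and $j\le2p$, Chebyshev's inequality as in Step 3, together with (\ref{eqn:stab}), gives $N^{-1}\sum_iw'(Y_i)^lY_i^j=\int w^{l-1}v^jd\mu+O(\theta)$ with probability tending to 1 uniformly. The Gram matrices are uniformly well conditioned, so on this event $\hat\sigma/\sigma=1+O(\theta)$. Also $b/\sigma\to0$ by (\ref{eqn:orders}). Now apply (\ref{eqn:main}) and $|\min\{Z,\Lambda/\sigma\}|\le|Z|$.
\end{proof}

\section{The log and probex transformations}\label{sec:transf}

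In this section, $\alpha=k/n\to0$ does not depend on $x$, and $\varepsilon_n=\sup_{x>0}\varepsilon$. The density $f_X$ is fixed, positive and continuous on $\R^+$, and constants may depend on it.

\subsection{Log-transformation}\label{subsec:log}

Put $F_*(x)=\min\{\PP(X_1\le x),\PP(X_1>x)\}$. The position of $x$ relative to the ends of the support enters only through
\[\tau=\tau_n(x)=\operatorname{arsinh}\frac{\alpha}{2F_*(x)}.\]
For $l=1,2$, let $\Gamma_l$ be the matrix with entries $\int z^{i+j}K(z)^le^{\tau z}dz$, $0\le i,j\le p$, and define
\[W_p(\tau)=\frac{2\sinh\tau}{\tau}\bigl(\Gamma_1^{-1}\Gamma_2\Gamma_1^{-1}\bigr)_{00},\qquad W_p(0)=2V_p.\]

\begin{proposition}\label{prop:log}
Let $T=\log$. Let $f_X$ be regularly varying with index $a_0-1$ at $0$ and with index $-a_1-1$ at $\infty$, where $a_0,a_1>0$. Then all the windows $I^*$ are $2$-regular for large $n$, $\varepsilon_n\to0$, and, uniformly in $x>0$,
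\[k\sigma^2\sim W_p(\tau)\asymp(1+\tau)^{2p},\qquad\Lambda\sim2^{-p}(1+2\tau).\]
\end{proposition}

\begin{proof}
It suffices to argue along sequences for which $y$ is bounded or, by symmetry, tends to $+\infty$. In the first case $I^*$ shrinks, the oscillation of $g$ on it tends to 0, and $\tau\to0$. In the second case, the left end of $I^*$ tends to $+\infty$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) state that
\[g(t)-g(t+z)=a_1z+o(1)(1+z)\qquad\text{as }t\to\infty,\text{ uniformly in }z\ge0.\]
So in both cases $I^*$ is 2-regular with an affine $G$, and $\varepsilon\to0$.

\ppn In the second case, the same bounds give $F_*(x)\sim f(y)/a_1$. If $h$ is bounded, then $\alpha\sim2f(y)\sinh(a_1h)/a_1$. If $h\to\infty$, then $\alpha\sim f(y-h)/a_1$. Either way $\tau\sim a_1h$. Consequently, in both cases,
\[g(y-h)-g(y-h+zh)=\tau z+o(1)(1+\tau z)\qquad\text{uniformly in }z\in[0,2].\]
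This gives $\Lambda\sim\inf_{0<z\le2}z^{-p}(1+\tau z)=2^{-p}(1+2\tau)$.

\ppn Next, rescale $I$ to $[0,R]$ with $R=\max\{1,2\tau\}$. Then $\Psi(v)=2\tau v/R+o(1)(1+v)$, so (\ref{eqn:Psi}) holds. Replacing $\Psi$ by $2\tau v/R$ changes $\int_0^Re^{-\Psi}$ and the Gram matrices by $o(1)$. It therefore changes $\alpha\Vs=\int_0^Re^{-\Psi}\cdot\int\chi^2w\,d\mu$ by a factor $1+o(1)$. After the replacement, this product equals $W_p(\tau)$, and it is of order $R^{2p}$ by (\ref{eqn:moments}). Finally, $k\sigma^2=\alpha\Vs-\alpha$.
\end{proof}

\begin{corollary}\label{cor:log}
In the setting of Proposition \ref{prop:log}, let $k\to\infty$ and $k^{1/2}\varepsilon_n=O(1)$. Then the distance in (\ref{eqn:main}) tends to $0$ uniformly over $\R^+$. Moreover, along any sequence $x=x_n>0$:
\begin{itemize}
\item[(a)] $\tilde f_X(x)/f_X(x)\to1$ in probability if and only if $(1+\tau)^p=o(k^{1/2})$;
\item[(b)] $(\Es-b)/\sigma\to\mathcal N(0,1)$ in law if and only if $(1+\tau)^{p-1}=o(k^{1/2})$.
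\end{itemize}
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{thm:main}, which also shows that $b/\sigma$ is bounded. Hence $\Es/\sigma$ is tight, and $\PP(\Es\le-\sigma)$ stays away from 0. So consistency is equivalent to $\sigma\to0$, and normality is equivalent to $\Lambda/\sigma\to\infty$. Proposition \ref{prop:log} gives the orders of $\sigma$ and $\Lambda$.
\end{proof}

\noindent The hypothesis on $k$ can always be met by letting $k$ grow slowly. The variance $2V_pf_X^2(x)/k$ corresponds to $\tau\to0$, that is, to $F_*(x)\gg\alpha$. When $F_*(x)\ll\alpha$, the relative variance $2V_p/k$ understates $\sigma^2$ by a factor of order $\log^{2p}\{\alpha/F_*(x)\}$. On the other hand, when $k$ can be taken to be a power of $n$, consistency extends to tail probabilities $\exp\{-o(k^{1/(2p)})\}$, far beyond the extreme observations.

\ppn The log-linear estimator is asymptotically normal at every point, but the higher degrees are not. For instance, take $p=2$ and the uniform kernel. Then $W_2(\tau)$ is the sum of the squares, at $\tau$, of the first three orthonormal polynomials of the exponential law truncated to $[0,2\tau]$. Their coefficients converge to those of the Laguerre polynomials, so $W_2(\tau)\sim\tau^4/4$ as $\tau\to\infty$. If $k^{1/2}\varepsilon_n\to0$ and $k^{1/2}/\tau\to z\in[0,\infty)$, then
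\[2k^{1/2}\tau^{-2}\,\Es\overset{\mathcal L}{\longrightarrow}\min\{Z,z\}.\]
Every nonnegative censoring level thus occurs. Censoring appears only beyond the range of ratio consistency, but the intervals of Corollary \ref{cor:CI} remain valid there.

\ppn These rates fail if $K$ is the standard normal density $\phi$. For $p=1$, (\ref{eqn:LL}) then gives the ordinary kernel estimator multiplied by $\exp(-\bar z^2/2)$, where $\bar z$ is the kernel-weighted mean of the $(Y_i-y)/\hat h$. For a fixed sample and $|y|\to\infty$, this is asymptotic to $\phi(1)e^{-1/2}/|y|$. Hence $\Es\sim\tau$, instead of being of order $\tau k^{-1/2}$.

\subsection{Probex transformation}

Geenens and Wang (2016) also proposed $T(x)=\Phi^{-1}(1-e^{-x})$. It gives the transformed log-density a quadratic decay, which raises the ceiling.

\begin{proposition}\label{prop:probex}
Use this transformation with $p=2$. Suppose that $f_X(x)\sim c_0x^{a_0-1}$ at $0$ and $f_X(x)\sim c_1x^{a_2}e^{-a_1x}$ at $\infty$, with $a_0,a_1,c_0,c_1>0$. Then all the windows $I^*$ are $2$-regular for large $n$, $\varepsilon_n\to0$, and
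\[\inf_{x>0}\Lambda/\sigma\ge ck^{1/2}/\log(1/\alpha).\]
If $x$ is restricted to $(0,x_0]$, the condition at $\infty$ is not needed.
\end{proposition}

\begin{proof}
Bounded $y$ is treated as before. We have $f(y)=f_X(x)e^x\phi(y)$. By Mills' ratio, at each end $g(t)=-at^2/2+a'\log|t|+a''+o(1)$, with $a=a_0$ or $a=a_1$. At the right end, say, it follows that
\[g(t)-g(t+z)=a(tz+z^2/2)+o(1)(1+z)\qquad\text{uniformly in }z\ge0.\]
This gives regularity with $G(t)=-at^2/2$, and $\varepsilon\to0$. It also gives $\rho\asymp1+t_Ih$ and $\Lambda\asymp1+t_Ih+h^2$. If $t_Ih\le1$, then $\Lambda/\sigma\ge ck^{1/2}$. Otherwise $\Lambda/\sigma\ge ck^{1/2}/t_I^2$ and $\alpha\asymp f(t_I)/t_I$, so that $t_I^2\asymp\log(1/\alpha)$.
\end{proof}

\noindent For example, let $f_X$ be positive and Lipschitz on $[0,x_0+1]$. Under either transformation, $g$ is then an element of $\Ps$ plus a Lipschitz function of $x$, so $\varepsilon=O(\alpha)$ uniformly for $x\le x_0$. If $k/\log^2n\to\infty$ and $k=O(n^{2/3})$, the log-quadratic probex estimator is asymptotically normal, on the log-scale, uniformly on $(0,x_0]$. The log-quadratic estimator based on $T=\log$ is not.

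\section{Bandwidth choice and optimal rates}\label{sec:rates}

We now show that the growth of $\sigma$ towards the ends cannot be avoided by any estimator. Take $T=\log$, fix $a_0,a_1,\beta>0$, and put $u(t)=\exp\min\{a_0t,-a_1t\}$, so that $u(y)=\min\{x^{a_0},x^{-a_1}\}$. Recall that $m$ is the even one of $p+1$ and $p+2$. Let $\Fs_n$ be the class of densities $f_X$ for which $g\in C^m(\R)$ and
\begin{itemize}
\item[(i)] $|g^{(p+1)}|\le Lu^\beta$ and $|g^{(m)}|\le Lu^\beta$ on $\R$;
\item[(ii)] $|g-\log u|\le L$ and $|g'|\le L$ on $\{u\ge1/n\}$;
\item[(iii)] $|g-G|\le L$ on $\R$ for some concave $G$.
\end{itemize}
Condition (ii) prescribes power-law behaviour only over the range reached by the sample. Put $u_n=n^{-1/(2\beta+1)}$ and
\[r_n(x)=\begin{cases}n^{-m/(2m+1)}\,u(y)^{(\beta-m)/(2m+1)}&\text{if }u(y)\ge u_n,\\[2pt] n^{-\beta/(2\beta+1)}\,[1+\log\{u_n/u(y)\}]^p&\text{if }u(y)<u_n.\end{cases}\]

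\begin{theorem}\label{thm:minimax}
Let $L$ be large enough. With the choice of $k=k_n(x)$ given in the proof, in either case (D) or (NN),
\[\lim_{z\to\infty}\limsup_{n\to\infty}\ \sup_{x>0}\ \sup_{f_X\in\Fs_n}\PP\{|\Es|>zr_n(x)\}=0.\]
Conversely, there is $c>0$ such that, with the inner infimum taken over all estimators,
\[\liminf_{n\to\infty}\ \inf_{x>0}\ \inf_{\hat f}\ \sup_{f_X\in\Fs_n}\PP\bigl\{|\log\{\hat f(x)/f_X(x)\}|\ge cr_n(x)\bigr\}\ge1/4.\]
\end{theorem}

\begin{proof}
Constants may depend on the parameters of the class. By symmetry, take $y\ge0$, and let $y_n>0$ solve $u(y_n)=u_n$. Put
\[\bar u=\max\{u(y),u_n\},\qquad h_n=(u_n/\bar u)^{(2\beta+1)/(2m+1)}\le1,\qquad s_n=h_n^m\bar u^\beta.\]
Then $n\bar uh_ns_n^2=1$ and $r_n(x)\asymp s_n\{1+(y-y_n)_+\}^p$. Both $s_n$ and $\bar uh_n$ tend to 0 uniformly in $y$. Choose $k=\lceil c_2s_n^{-2}\rceil$ with a small constant $c_2$, so that $\alpha\sim c_2\bar uh_n$.

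\ppn\emph{Upper bound for $y\le y_n+1$.} On $[y-1,y+1]$ we have $f\asymp u\asymp\bar u$ and $|g'|\le L$. For small $c_2$, the half-width of $I^*$ is thus at most $h_n$. The window is regular with constant $G$, $\rho\asymp1$ and $\sigma\asymp s_n$. Taylor's formula gives $\varepsilon\le Ch_n^{p+1}\bar u^\beta$. Since $m\le p+2$,
\[k^{1/2}\varepsilon^{1+1/p}\le C(h_n\bar u^\beta)^{1/p}\le Cs_n^{1/(mp)}\to0.\]
For odd $p$, (\ref{eqn:orders}) gives $|b|\le Cs_n$. For even $p$, the integral $\int\{(t-y)/h\}^{p+1}\psi f$ would vanish by symmetry if $f$ were constant on $I$. As $f=f(y)\{1+O(h)\}$ on $I$, this integral is $O(h)$. A Taylor expansion of order $p+1$, together with $\int|\psi|f\le C$, again gives $|b|\le Cs_n$.

\ppn\emph{Upper bound for $y>y_n+1$.} By (ii) and (iii), $G(t_1)\le G(0)-1$ for $t_1=(4L+1)/a_1$. So the slopes of $G$ beyond $t_1$ are at most $-1/t_1$, and $\int_t^\infty f\le Cf(t)$ for $t\ge t_1$. For small $c_2$, the interval $[y_n,y_n+1]$ has probability greater than $2\alpha$, and hence $I^*\subset[y_n,\infty)$. Thus $I^*$ is $2L$-regular, $\max_If\le Cu_n$ and $\rho\le C(y-y_n)$. On $[y_n,\infty)$, $g$ differs from an element of $\Ps$ by
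\[\frac{(-1)^{p+1}}{p!}\int_t^\infty(z-t)^pg^{(p+1)}(z)\,dz=O(u_n^\beta).\]
Therefore $\varepsilon\le Cs_n$, $k^{1/2}\varepsilon^{1+1/p}\to0$ and $|b|+\sigma\le Cr_n(x)$. In both cases, the upper bound follows from Theorem \ref{thm:main} and $|\min\{b+\sigma Z,\Lambda\}|\le|b|+\sigma|Z|$.

\ppn\emph{Lower bound.} We use Le Cam's two-point method. Let $g_0$ be a smooth concave log-density which equals $\log u$ plus a constant outside $[-1,1]$. For large $L$, it satisfies (i)--(iii) with $L-1$ in place of $L$. Fix smooth functions $\varphi_1,\varphi_2\ge0$, where $\varphi_1$ is supported in $[-1,1]$ with $\varphi_1(0)=1$, and $\varphi_2(z)$ equals 0 for $z\le0$ and $z^p$ for $z\ge1$. For a small constant $c_3$, define
\[\Xi(t)=\begin{cases}c_3s_n\varphi_1((t-y)/h_n)&\text{if }y\le y_n+1,\\ c_3s_n\varphi_2(t-y_n)&\text{if }y>y_n+1,\end{cases}\qquad g_1=g_0-\Xi-\log\int e^{g_0-\Xi}.\]
The derivatives of $\Xi$ of orders $p+1$ and $m$ are bounded by $Cc_3u^\beta$. Both $\Xi$ and $\Xi'$ tend to 0 uniformly on $\{u\ge1/n\}$, and $\Xi$ is within $Cs_n$ of a convex function. Also
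\[\int\Xi^je^{g_0}\le Cc_3^js_n^j\bar uh_n\qquad(j=1,2),\]
so the normalising term is $o(s_n)$. Thus $g_1$ satisfies (i)--(iii) for small $c_3$ and large $n$, and $g_0(y)-g_1(y)\ge2cr_n(x)$ for some $c>0$, uniformly in $x$. The Kullback--Leibler divergence between the two laws of the sample is
\[n\int(g_0-g_1)e^{g_0}\le n\int\varrho(-\Xi)e^{g_0}\le\frac n2\int\Xi^2e^{g_0}\le Cc_3^2.\]
Choose $c_3$ to make this at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Any estimator of $g(y)$ therefore errs by at least $cr_n(x)$ with probability at least $1/4$ under one of the two laws.
\end{proof}

\noindent For $p=2$, the squared rate $r_n^2$ is the familiar $n^{-8/9}$ at a fixed point, and the theorem shows how it changes as $x\to0$ or $x\to\infty$. If $\beta=m$, then $k_n(x)$ does not depend on $x$. A single Nearest-Neighbour fraction is then rate-optimal at every point of $\R^+$. Note that smoothness is measured here on the log-scale. If $f_X$ is known to be smooth up to 0 on the original scale, a boundary-adaptive method can exploit this and may converge faster near 0.

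\section{Concluding remarks}\label{sec:ccl}

The local-likelihood transformation estimator has been shown to obey a single approximation, (\ref{eqn:informal}), from the boundary to the far tail. It contains the fixed-point theorem, justifies the Nearest-Neighbour bandwidth, and determines where consistency and normality end. Under the log-transformation, the price of extrapolation is a logarithmic factor of order $p$, and no estimator avoids it on the class of Section \ref{sec:rates}.

\ppn Several questions remain. The exponent $1/(8p)$ in (\ref{eqn:main}) has not been optimised. The intervals of Corollary \ref{cor:CI} have uniformly valid coverage, but they do not form a simultaneous band. Finally, the optimal $k$ depends on the smoothness class, and neither cross-validated bandwidths nor dependent observations are covered. Since Lemma \ref{lem:key} is deterministic, it may be useful for those extensions.

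\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barron, A.R. and Sheu, C.-H. (1991), Approximation of density functions by sequences of exponential families, \emph{Ann. Statist.}, 19, 1347--1369.
\item B\'eranger, B., Duong, T., Perkins-Kirkpatrick, S.E. and Sisson, S.A. (2019), Tail density estimation for exploratory data analysis using kernel methods, \emph{J. Nonparametr. Stat.}, 31, 144--174.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987), \emph{Regular Variation}, Cambridge University Press.
\item Cattaneo, M.D., Jansson, M. and Ma, X. (2020), Simple local polynomial density estimators, \emph{J. Amer. Statist. Assoc.}, 115, 1449--1455.
\item Chen, S.X. (2000), Probability density function estimation using gamma kernels, \emph{Ann. Inst. Statist. Math.}, 52, 471--480.
\item Chernoff, H. (1954), On the distribution of the likelihood ratio, \emph{Ann. Math. Statist.}, 25, 573--578.
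\item del Castillo, J. (1994), The singly truncated normal distribution: a non-steep exponential family, \emph{Ann. Inst. Statist. Math.}, 46, 57--66.
\item Dovgal, S. (2016), Towards model selection for local log-density estimation. Fisher and Wilks-type theorems, arXiv:1607.00806.
\item Eguchi, S. and Copas, J. (1998), A class of local likelihood methods and near-parametric asymptotics, \emph{J. R. Stat. Soc. B}, 60, 709--724.
\item Fan, J. and Gijbels, I. (1996), \emph{Local Polynomial Modelling and Its Applications}, Chapman and Hall.
\item Gao, W., Oh, S. and Viswanath, P. (2016), Breaking the bandwidth barrier: geometrical adaptive entropy estimation, arXiv:1609.02208.
\item Geenens, G. (2014), Probit transformation for kernel density estimation on the unit interval, \emph{J. Amer. Statist. Assoc.}, 109, 346--358.
\item Geenens, G. (2021), Mellin--Meijer kernel density estimation on $\R^+$, \emph{Ann. Inst. Statist. Math.}, 73, 953--977.
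\item Geenens, G. and Wang, C. (2016), Local-likelihood transformation kernel density estimation for positive random variables, arXiv:1602.04862.
\item Hall, P. and Welsh, A.H. (1984), Best attainable rates of convergence for estimates of parameters of regular variation, \emph{Ann. Statist.}, 12, 1079--1084.
\item Hill, B.M. (1975), A simple general approach to inference about the tail of a distribution, \emph{Ann. Statist.}, 3, 1163--1174.
\item Hjort, N.L. and Jones, M.C. (1996), Locally parametric nonparametric density estimation, \emph{Ann. Statist.}, 24, 1619--1647.
\item Junk, M. (2000), Maximum entropy for reduced moment problems, \emph{Math. Models Methods Appl. Sci.}, 10, 1001--1025.
\item Loader, C.R. (1996), Local likelihood density estimation, \emph{Ann. Statist.}, 24, 1602--1618.
\item Mack, Y.P. and Rosenblatt, M. (1979), Multivariate $k$-nearest neighbor density estimates, \emph{J. Multivariate Anal.}, 9, 1--15.
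\item Ouimet, F. (2026), Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target, arXiv:2602.10103.
\item Park, B.U., Kim, W.C. and Jones, M.C. (2002), On local likelihood density estimation, \emph{Ann. Statist.}, 30, 1480--1495.
\item Str\"ahl, C., Ziegel, J.F. and D\"umbgen, L. (2020), Local estimation of a multivariate density and its derivatives, arXiv:1812.09322.
\item Weissman, I. (1978), Estimation of parameters and large quantiles based on the $k$ largest observations, \emph{J. Amer. Statist. Assoc.}, 73, 812--815.
\end{list}}

\end{document}
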